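# Minimum-Energy Multicast in Random Wireless Networks: The Multi-Commodity Flow Bound Is Not Asymptotically Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan, Bauer and Haugland introduced a multi-commodity flow model for minimum-energy multicast. On random networks of up to 50 nodes, they found its continuous relaxation to be within a few percent of the optimum. We show that the relaxation does not become exact on large random networks. Let $N$ nodes be independent and uniform in a square, and let power be distance raised to $\alpha$. For $\alpha=2$ there is a constant $c>0$ such that the expected integrality gap is at least $1+c$ for every number of destinations from 2 to $cN$. For each $\alpha>2$ the same holds from three destinations on. If the source and $k$ destinations are instead fixed at the corners of a regular polygon, the gap for $\alpha=2$ and $N\to\infty$ exceeds 1.12 for $k\ge5$ and 1.15 for $k\ge30$. For any fixed source and destinations the gap is asymptotically at most $2k/(k+1)$, and for $k\ge5$ no smaller bound holds for all $\alpha>1$. The main tool is a new inequality for Euclidean first-passage percolation: for $\alpha=2$, a long route usable in both directions needs asymptotically at most 1.73 times the power of a one-way route.

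*Key words:* First-passage percolation, Integer programming, Integrality gap, Minimum energy, Multicast, Network coding, Random networks

## 1 Introduction

In the minimum-energy multicast problem (MEMP), a source has to reach a set of destinations in a wireless network. A node pays only for its most distant receiver, and the sum of the node powers is to be minimized.

Yuan, Bauer and Haugland [13] formulated MEMP as an integer program, MEMP-IP. They approximate its continuous relaxation by a Lagrangean algorithm, RELAX, and use the result to evaluate heuristics. On their uniformly random instances, the average deviation of the relaxation from the optimum is at most 3.15%. The deviation grows with network size, however. For five destinations and $\alpha=2$, it is 0.12%, 0.35% and 1.38% for 10, 20 and 50 nodes. At 100 nodes the optimum was out of reach, so the experiments cannot tell whether the distance between heuristic and bound is due to the former or the latter.

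The question has a second meaning. The relaxation gives the minimum energy of multicast with network coding [11,12], so its integrality gap is the advantage of coding over routing. Wu et al. [12] showed that an advantage can occur. Fragouli et al. [3] computed the advantage for all-to-all broadcast in regular topologies, such as rings. Goel and Khanna [5] bounded the multicast advantage in Euclidean space by a constant. We are not aware of a lower bound for random networks in which every node chooses its own power. The closest result in spirit is due to Frieze and Pegden [4], who separated the traveling salesman problem from its linear relaxation on random points.

The standard source of a gap is a ring. Half of the flow travels in each direction, and one transmission serves both. This works when all hops are equally long. With power control in a random network, consecutive hops differ in length, and a relay serving both directions pays for the longer one. The classical bound on this loss is a factor of two (see [1]), which cancels the entire saving.

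Our contributions are as follows.

- We bound the asymptotic ratio $\rho(\alpha)$ between the powers of optimal two-way and one-way routes. We prove $\rho(\alpha)<2$ for all $\alpha>1$, and $\rho(2)\le1.73$ (Propositions 2 and 3). No closed form is known for either power. The proof compares them by studying the insertion of one random relay.
- For terminals fixed on a regular polygon, we obtain explicit gaps, exceeding 1.15 for $\alpha=2$ and 30 or more destinations (Proposition 7). We also determine the best asymptotic upper bound that is valid for all $\alpha>1$ and all fixed placements of $k\ge5$ destinations (Proposition 8).
- For the instance distribution of [13] and $\alpha\ge2$, we prove that the expected gap stays bounded away from one, from three destinations up to a small constant fraction of the nodes (Corollary 10). Because $1.73<\sqrt3$, two destinations suffice for $\alpha=2$. This is best possible, as the relaxation is exact for one destination.

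Section 2 defines the model. Section 3 is devoted to routes, and Section 4 bounds the fractional and integer optima. The gaps are derived in Section 5, and Section 6 concludes.

## 2 Preliminaries

Let $V$ be a set of $N$ nodes in the unit square $Q$, with source $s$ and a set $D$ of $k$ destinations. The nodes of $K=D\cup\{s\}$ are *terminals*. The other $n=N-k-1$ nodes are *relays*. Relays are uniform in $Q$, and independent of each other and of $K$. Node $i$ needs power $p_{ij}=|i-j|^\alpha$ to reach $j$, where $\alpha>1$ is fixed.

Model MEMP-IP [13] minimizes $\sum_{i,j}p_{ij}z_{ij}$ over binary $z$, subject to

$$x^d\ge0\text{ is a unit flow from }s\text{ to }d\qquad\forall d\in D,\tag{1}$$

$$\sum_j z_{ij}\le1\qquad\forall i\in V,\tag{2}$$

$$\sum_{l:\,p_{il}\ge p_{ij}}x^d_{il}\le\sum_{l:\,p_{il}\ge p_{ij}}z_{il}\qquad\forall i\ne j,\ \forall d\in D.\tag{3}$$

Its optimum $P^*$ is the minimum power of a multicast tree. The optimum of the continuous relaxation is $P^{LP}$, and the *gap* is $P^*/P^{LP}\ge1$.

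We write $\mathrm{smt}(K)$ for the length of a Euclidean Steiner minimal tree of $K$, and put $\gamma_n=n^{(1-\alpha)/2}$. The symbols $o_P$ and $O_P$ denote orders in probability. We use the standard fact that $m$ points in a square of side $r$ can be joined by a tree of length $O(r\sqrt m)$. In particular, $\mathrm{smt}(K)=O(\sqrt k)$.

## 3 One-Way and Two-Way Routes

### 3.1 The power of a long route

A *route* is a finite sequence of points. Let its hop lengths be $\ell_1,\dots,\ell_m$, and put $\ell_0=\ell_{m+1}=0$. Its *one-way power* is $A=\sum_i\ell_i^\alpha$. Its *two-way power* is

$$B=\sum_{i=0}^m\max(\ell_i^\alpha,\ell_{i+1}^\alpha)=2A-\sum_{i=1}^{m-1}\min(\ell_i^\alpha,\ell_{i+1}^\alpha)=A+\frac12\sum_{i=0}^m|\ell_i^\alpha-\ell_{i+1}^\alpha|.\tag{4}$$

For $a,b\in Q$, consider the routes of relays from the relay nearest $a$ to the relay nearest $b$. Let $T(a,b)$ be their least one-way power and $S(a,b)$ their least two-way power.

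**Proposition 1.** There are constants $0<\mu\le\nu\le2\mu$, depending only on $\alpha$, such that the following hold for every $\varepsilon>0$.

(a) There is a constant $C$ such that, for all $n\ge1$ and $a,b\in Q$,
$$E\big|T(a,b)-\mu\gamma_n|a-b|\big|\le\gamma_n\big(\varepsilon|a-b|+Cn^{-1/2}\big).$$
The same holds with $S$ and $\nu$ in place of $T$ and $\mu$.

(b) There are random numbers $\Delta(i)\ge0$, one per relay, with $\sum_i\Delta(i)^3=O_P(n)$, such that all relays $i,j$ satisfy
$$T(i,j)\ge\gamma_n\big((\mu-\varepsilon)|i-j|-\Delta(i)n^{-1/2}\big).$$

**Proof.** See Appendix A. □

Here $\mu$ is the time constant of Howard and Newman [7,8], and the proposition is an adaptation of their results. We define the *two-way ratio* $\rho=\rho(\alpha)=\nu/\mu$.

### 3.2 Inserting a relay

We now express sums along an optimal route as integrals over the possible positions of one additional relay. This is a finite form of the Mecke and Russo formulas for Poisson processes.

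Let $a,b$ be the midpoints of two opposite sides of $Q$. Take the route from $a$ to $b$ of least one-way power whose inner points are relays. Let $A_n$ and $B_n$ be its one-way and two-way powers.

Let $r_n$ be the largest distance from a point of $Q$ to its nearest relay. A union bound over a grid gives $Er_n^\alpha=O((\log n/n)^{\alpha/2})=o(\gamma_n)$. A hop of length $\ell$ on the route is not improved by the relay nearest its midpoint. Thus $\ell^\alpha\le2(\ell/2+r_n)^\alpha$, and $\ell=O(r_n)$.

Attaching $a,b$ to their nearest relays, or replacing them by these relays, therefore changes the powers by $O(r_n^\alpha)$. Proposition 1 gives

$$EA_n=(\mu+o(1))\gamma_n,\qquad EB_n\ge(\nu-o(1))\gamma_n.\tag{5}$$

Define $\theta_n$ by $EA_{n-1}=(1+\theta_n/n)EA_n$. Multiplying these equations and comparing with (5), we obtain

$$\liminf\theta_n\le\frac{\alpha-1}2\le\limsup\theta_n.\tag{6}$$

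Let $W$ consist of $a$, $b$ and the first $n-1$ relays. Let $c(u,v)$ be the least one-way power from $u$ to $v$ within $W$. For $x\in Q$, put

$$f(x)=\min_{u\in W}\{c(a,u)+|x-u|^\alpha\},\qquad g(x)=\min_{v\in W}\{|x-v|^\alpha+c(v,b)\},$$

$$h(x)=\max\{0,\ A_{n-1}-f(x)-g(x)\}.$$

If the last relay is placed at $x$, then $A_n=A_{n-1}-h(x)$. For almost every $x$, the minimizers $u,v$ are unique and $f(x)+g(x)\ne A_{n-1}$. The last relay is then on the optimal route exactly when $h(x)>0$, and its neighbors are $u$ and $v$.

Write $\xi=x-u$, $\eta=x-v$ and $\langle F\rangle=nE\int_{\{h>0\}}F\,dx$. Since the relays are exchangeable, every nonnegative function $F$ satisfies

$$\langle F(|\xi|,|\eta|)\rangle=E\sum_{i=1}^{m-1}F(\ell_i,\ell_{i+1}).\tag{7}$$

By (7) and the definition of $\theta_n$,

$$\langle|\xi|^\alpha+|\eta|^\alpha\rangle\le2EA_n,\qquad\langle h\rangle=\theta_nEA_n.\tag{8}$$

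Finally, $A_{n-1}\le c(a,u)+|u-v|^\alpha+c(v,b)$. Hence, wherever $h>0$ and for *every* choice of minimizers,

$$h\le|\xi-\eta|^\alpha-|\xi|^\alpha-|\eta|^\alpha.\tag{9}$$

### 3.3 Bounds on the two-way ratio

**Proposition 2.** For every $\alpha>1$, $\rho(\alpha)<2$.

**Proof.** For some constant $C$ and all $\ell,\ell'\ge0$,
$$(\ell+\ell')^\alpha-\ell^\alpha-\ell'^\alpha\le\tfrac{\alpha-1}8(\ell^\alpha+\ell'^\alpha)+C\min(\ell^\alpha,\ell'^\alpha).$$
Indeed, the first term on the right suffices when the smaller length is a small enough fraction of the larger. The second suffices otherwise.

By (8) and (9),
$$C\langle\min(|\xi|^\alpha,|\eta|^\alpha)\rangle\ge\big(\theta_n-\tfrac{\alpha-1}4\big)EA_n.$$
Now (4)–(7) give $\rho\le2-(\alpha-1)/(4C)$. □

**Proposition 3.** $\rho(2)\le1.73$.

**Proof.** We construct a vector field whose divergence has a nonnegative integral, and use it to bound the last sum in (4).

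Put $y=(\xi+\eta)/2$ and $w=(\xi-\eta)/2$. Then
$$\tfrac12(|\xi|^2+|\eta|^2)=|w|^2+|y|^2,\qquad\tfrac12\big||\xi|^2-|\eta|^2\big|=2|w\cdot y|.$$
Where $h>0$, inequality (9) reads

$$0<h\le-2\,\xi\cdot\eta=2(|w|^2-|y|^2).\tag{10}$$

For $\xi\cdot\eta<0$, define
$$t=\frac{w\cdot y}{|w|^2}\in(-1,1),\qquad\sigma(t)=\frac{5t-4t|t|+t^3}2,\qquad\Psi(\xi,\eta)=y+\sigma(t)w.$$
The function $\sigma$ is odd and continuously differentiable, with $\sigma'(t)=(1-|t|)(5-3|t|)/2\ge0$ and $\sigma(1)=1$. Thus $\Psi$ is symmetric in $\xi,\eta$, and is a convex combination of them.

*Step 1: $\Psi$ is monotone in each argument.* We claim that $e\cdot\partial_e\Psi\ge0$, where $\partial_e$ is the derivative with respect to $\xi$ in any direction $e$. The claim for $\eta$ follows by symmetry.

Choose coordinates with $w=|w|(1,0)$ and $y=|w|(t,\tau)$, so that $\tau^2<1-t^2$. We have $\partial_ey=\partial_ew=e/2$ and $\partial_et=((1-t)e_1+\tau e_2)/(2|w|)$. Completing the square in $e_1$ gives
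$$2e\cdot\partial_e\Psi=(1+\sigma)|e|^2+\sigma'\big((1-t)e_1^2+\tau e_1e_2\big)\ge(1+\sigma)|e|^2-\tfrac14(1+t)\sigma'e_2^2.$$

It remains to check that $4(1+\sigma)\ge(1+t)\sigma'$. For $t\ge0$, the left side is at least 4 and the right side at most $5/2$. For $t=-r<0$, the left side is $(1-r)^2(4-2r)$ and the right side is $(1-r)^2(5-3r)/2$. The claim follows.

*Step 2: the divergence.* Let $\Phi=h\Psi$ where $h>0$, and $\Phi=0$ elsewhere. The square is partitioned into convex polygons on which the minimizers $u,v$ are constant. On each polygon, $\Phi$ is Lipschitz, $w$ is constant, and $y=x-(u+v)/2$. Where $h>0$ we have $\nabla h=-4y$, and so

$$\operatorname{div}\Phi=h(2+\sigma')-4\big(|y|^2+t\sigma|w|^2\big).\tag{11}$$

Apply the divergence theorem on every polygon. On the boundary of $Q$, both $\xi$ and $\eta$ have nonnegative outward component. So does $\Phi$.

Next consider a side between polygons with minimizers $(u,v)$ and $(u',v')$. Let $e$ be its unit normal pointing into the second polygon. The affine function
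$$c(a,u)+|x-u|^2-c(a,u')-|x-u'|^2$$
vanishes on the side and is nonpositive on the first polygon. Its gradient is $2(u'-u)$. Hence $\xi-\xi'=u'-u$ is a nonnegative multiple of $e$. The same holds for $\eta-\eta'$.

At a point of the side with $h>0$, inequality (10) holds for all four combinations of minimizers. We can therefore move $\xi'$ to $\xi$, and then $\eta'$ to $\eta$, along segments within the domain of $\Psi$. By Step 1, the net flux density $h\,(\Psi(\xi,\eta)-\Psi(\xi',\eta'))\cdot e$ is nonnegative. Summing over the polygons yields

$$\langle\operatorname{div}\Phi\rangle\ge0.\tag{12}$$

*Step 3: a pointwise inequality.* We show that, where $h>0$,

$$2|w\cdot y|+\tfrac16\operatorname{div}\Phi\le0.455\,(|w|^2+|y|^2)+0.55\,h.\tag{13}$$

By homogeneity and symmetry, assume $|w|=1$ and $t\ge0$. By (11), the right side minus the left side is
$$0.455(1+|y|^2)-2t+\tfrac23(|y|^2+t\sigma)+h\big(0.55-\tfrac16(2+\sigma')\big).$$
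Replacing $|y|^2$ by $t^2$ does not increase this expression. The result is affine in $h$, and $0\le h\le2(1-t^2)$ by (10). Let $Z_0$ and $Z_1$ be its values at the two ends of this interval. Expanding gives

$$\begin{aligned}3Z_0&=t^4-4t^3+8.365t^2-6t+1.365\\&=(t^2-2t+0.75)^2+(2.865t^2-3t+0.8025),\\[2pt]6Z_1&=5t^4-16t^3+16.13t^2-4t+0.33\\&=5(t^2-1.6t+0.2)^2+(1.33t^2-0.8t+0.13).\end{aligned}$$

All decimals are exact. The two final quadratics have discriminants $9-9.19665<0$ and $0.64-0.6916<0$. This proves (13).

*Step 4: conclusion.* The first and last hops contribute $o(\gamma_n)$ in expectation. By (4), (7), (8), (12) and (13),
$$EB_n\le EA_n+\langle2|w\cdot y|\rangle+o(\gamma_n)\le(1.455+0.55\,\theta_n)EA_n+o(\gamma_n).$$
Since $\liminf\theta_n\le1/2$, equation (5) gives $\rho\le1.455+0.275=1.73$. □

**Proposition 4.** $\rho(\alpha)\to1$ as $\alpha\downarrow1$.

**Proof.** See Appendix B. □

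## 4 Bounding the Two Optima

### 4.1 Fractional solutions

A *design* is a finite multigraph whose vertices are points of $Q$ and include $K$. Every edge has one of the types in Table 1. A design is *feasible* if its capacities admit a unit flow from $s$ to each destination separately.

Table 1
Edge types in a design.

| Type | Capacity | Price per unit length |
|---|---|---|
| Full arc | 1 in one direction | $1$ |
| Half arc | 1/2 in one direction | $1/2$ |
| Two-way edge | 1/2 in each direction | $\rho/2$ |

**Proposition 5.** Let $n\to\infty$ and $k=o(n)$. Let $H$ be a feasible design, depending only on $K$, with $O(k)$ edges and total length $O(\sqrt k)$. Then
$$P^{LP}\le\mu\gamma_n\big(\mathrm{price}(H)+o_P(\sqrt k)\big).$$
If $H$ has only full arcs, the same bound holds for $P^*$.

**Proof.** Given unit flows $x^d$ in the network, put $G_i(\tau)=\max_d\sum_{j:p_{ij}\ge\tau}x^d_{ij}$ for $\tau>0$. Removing flow cycles does not increase $G_i$, and afterwards $G_i\le1$. We can then choose $z\ge0$ with $\sum_{j:p_{ij}\ge\tau}z_{ij}=G_i(\tau)$, which satisfies (2) and (3). Hence, for arbitrary unit flows,

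$$P^{LP}\le\sum_i\int_0^\infty G_i(\tau)\,d\tau.\tag{14}$$

Represent each vertex of $H$ by its nearest relay. Represent each arc $ab$ by a route attaining $T(a,b)$, and each two-way edge by a route attaining $S(a,b)$. Join every terminal to its representative by one hop. These extra hops have expected total power $O(kn^{-\alpha/2})$.

Send the flows of $H$ along these routes. We may assume that each commodity uses each edge in one direction only. A visit of a two-way route to node $i$, between hops of lengths $\ell$ and $\ell'$, then adds at most $1/2$ to $G_i(\tau)$. It adds nothing for $\tau>\max(\ell^\alpha,\ell'^\alpha)$. The edge thus contributes at most $S(a,b)/2$ to (14). Likewise, full and half arcs contribute at most $T(a,b)$ and $T(a,b)/2$.

By Proposition 1(a), the sum of these bounds differs from $\mu\gamma_n\,\mathrm{price}(H)$ by at most $\gamma_n(O(\varepsilon\sqrt k)+O_\varepsilon(k/\sqrt n))$ in mean. Since $k/\sqrt n=o(\sqrt k)$ and $\varepsilon$ is arbitrary, the first claim follows. If all arcs are full, the union of the routes contains a multicast tree. □

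### 4.2 Optimal trees

**Proposition 6.** Let $n\to\infty$. Assume that $k$ is fixed, or that $\alpha\ge2$ and $k=o(n)$. Then
$$P^*=\mu\gamma_n\big(\mathrm{smt}(K)+o_P(\sqrt k)\big).$$

**Proof.** The upper bound is Proposition 5 applied to a Steiner minimal tree.

For the lower bound, take an optimal multicast tree whose leaves are destinations. Call a node *key* if it is a terminal or has at least two children. There are at most $2k$ key nodes, and deleting them leaves at most $2k$ paths of relays. Call the key nodes and the last nodes of these paths *hubs*. Every child of a hub is key or starts a path, so the hubs have at most $4k$ children in total.

A hub with range $r$ and $j\ge1$ children can be connected to them by a tree of length at most $Cr\sqrt j$. With $R=r\sqrt n$, there is a constant $C'$ such that
$$CR\sqrt j\le R^\alpha/\mu+C'j.$$
For bounded $j$ this holds because $\alpha>1$. For $\alpha\ge2$ it follows from the arithmetic–geometric mean inequality and $R^2\le R^\alpha+1$. The connecting tree therefore has length at most $r^\alpha/(\mu\gamma_n)+C'jn^{-1/2}$.

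These trees, together with one straight segment between the ends of each path, connect $K$. Applying Proposition 1(b) to the paths gives
$$(\mu-\varepsilon)\gamma_n\,\mathrm{smt}(K)\le P^*+\gamma_nn^{-1/2}\Big(O(k)+\sum\Delta(i)\Big),$$
where the sum runs over the first nodes of the paths. By Hölder's inequality, it is $O_P(k^{2/3}n^{1/3})=o_P(\sqrt{kn})$. As $\varepsilon$ is arbitrary and $\mathrm{smt}(K)=O(\sqrt k)$, the result follows. □

## 5 The Gap of the Continuous Relaxation

### 5.1 Prescribed terminals

**Proposition 7.** Let $K$ be the corners of a fixed regular $(k+1)$-gon in $Q$, where $k\ge5$. As $n\to\infty$,
$$\frac{P^*}{P^{LP}}\ge\frac{2k}{2+(k-1)\rho}-o_P(1).$$
The fraction on the right exceeds 1 for every $\alpha>1$. For $\alpha=2$ it exceeds 1.12, and it exceeds 1.15 when $k\ge30$.

**Proof.** Measure lengths in units of the polygon side. Du et al. [2] proved that a Steiner minimal tree of a regular polygon with at least six corners consists of all sides but one. Thus $\mathrm{smt}(K)=k$.

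We use the ring construction. Make the two sides at $s$ half arcs leaving $s$, and the other $k-1$ sides two-way edges. Every destination receives half a unit from each direction, and the price is $1+(k-1)\rho/2$. Apply Propositions 2, 3, 5 and 6. □

**Remark 1.** The value returned by RELAX never exceeds $P^{LP}$. On these networks, with $\alpha=2$ and $n$ large, even an optimal tree is thus with high probability reported as more than 12% above the bound. □

**Proposition 8.** For every $\alpha>1$ and every fixed set $K$ of $k+1$ points,
$$\frac{P^*}{P^{LP}}\le\frac{2k}{k+1}+o_P(1)\qquad\text{as }n\to\infty.$$
For each $k\ge5$, no smaller constant is valid for all $\alpha>1$ and all $K$.

**Proof.** For the inequality, see Appendix C. The second statement follows from Propositions 4 and 7. □

### 5.2 Random terminals

We now let the terminals be independent and uniform in $Q$ as well. This is the instance distribution of [13].

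**Proposition 9.**

(a) Fix $k\ge3$ and $\alpha>1$, or $k=2$ and $\alpha=2$. With positive probability, $K$ has a feasible design of price less than $\mathrm{smt}(K)$.

(b) For every $\alpha>1$ there is $c>0$ such that, with probability tending to one as $k\to\infty$, $K$ has a feasible design with $O(k)$ edges and price at most $\mathrm{smt}(K)-c\sqrt k$.

**Proof.** (a) Moving a terminal by $\delta$ changes both $\mathrm{smt}(K)$ and the infimum of feasible prices by at most $\delta$. It therefore suffices to give one configuration, in which destinations may coincide. In particular, the case $k=3$ implies all larger $k$.

For $k=2$ and $\alpha=2$, take three rays at mutual angles of $120^\circ$. Place $d_1,d_2$ at distance 1 along two of them, and $s$ at distance $L$ along the third. Then $\mathrm{smt}(K)=L+2$. Use half arcs $sd_1,sd_2$ and the two-way edge $d_1d_2$. The price is
$$\sqrt{L^2+L+1}+\tfrac{\sqrt3}2\rho=L+\tfrac12+\tfrac{\sqrt3}2\rho+O(1/L).$$
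This is less than $L+2$ for large $L$, because $\rho\le1.73<\sqrt3$.

For $k=3$, let
$$s=(0,L),\qquad d_1=(-\tfrac{\sqrt3}2,\tfrac12),\qquad d_2=(0,0),\qquad d_3=(\tfrac{\sqrt3}2,\tfrac12).$$
Use half arcs $sd_1,sd_3$ and two-way edges $d_1d_2,d_2d_3$. The price is $L-\frac12+\rho+O(1/L)$. By Proposition 2, it suffices to show that $\mathrm{smt}(K)\ge L+\frac32$.

A Steiner tree on four terminals joins two of them to a point $o$, the other two to a point $o'$, and $o$ to $o'$. Some of these points may coincide. Assign unit vectors $e_i$ with sum zero to the terminals $i$. If the vectors of the first pair have a sum of norm at most one, then projecting the five connections shows that the length is at least $\sum_ie_i\cdot i$.

Take the vectors $(0,1)$, $(-\frac{\sqrt3}2,-\frac12)$, $(0,-1)$, $(\frac{\sqrt3}2,\frac12)$ for $s,d_1,d_2,d_3$. They give the value $L+\frac32$ when $s$ is paired with $d_1$ or $d_2$. The remaining pairing is symmetric to the first.

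Finally, scale both configurations into $Q$.

(b) Choose an integer $m$ with $(1-\rho/2)m\ge12$, so that $m\ge24$. Put $\delta=k^{-1/2}$, and pack $\Omega(k)$ disjoint discs of radius $m\delta$ into $Q$. In each disc, draw a concentric equilateral triangle of side $m\delta$. Put $3m$ marks on its boundary at spacing $\delta$, including the corners.

Call a disc *good* if every mark has a terminal at distance less than $\delta/2$. The probability of this tends to $(1-e^{-\pi/4})^{3m}>0$. Moving one terminal changes the number of good discs by at most two, so this number has variance $O(k)$ by the Efron–Stein inequality. With probability tending to one, $\Omega(k)$ discs are good.

Fix a Steiner minimal tree and a good disc, and select one such terminal for each mark. For each side of the triangle, take the union of the tree paths between consecutive selected terminals on that side. These three subtrees meet pairwise, so they have a common point.

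That point is at least the inradius $m\delta/(2\sqrt3)$ away from the line through one of the sides. Consequently, the tree path of some consecutive pair has length at least $m\delta/(2\sqrt3)-\delta/2\ge m\delta/4$. Its initial part of length $m\delta/4$ lies inside the disc. Add an edge joining this pair. Its length is at most $2\delta$.

Do this in every good disc. Make all edges lying on cycles two-way, and make all bridges full arcs directed away from $s$. Consider a cut separating $s$ from a destination. If it contains an edge of a cycle, it contains at least two. Otherwise it contains a bridge directed away from the side of $s$. In both cases its capacity is at least one, so the design is feasible.

The discs are disjoint. Each good disc therefore lowers the price by at least $(1-\rho/2)m\delta/4-2\delta\ge\delta$, and the total saving is $\Omega(\sqrt k)$. □

**Corollary 10.** Let $\alpha\ge2$, and let all $N$ nodes be independent and uniform in $Q$. Put $k_0=2$ if $\alpha=2$, and $k_0=3$ otherwise. There is a constant $c=c(\alpha)>0$ such that
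$$E\big[P^*/P^{LP}\big]\ge1+c\qquad\text{whenever }k_0\le k\le cN.$$

**Proof.** Otherwise there is a sequence of pairs $(N,k)$, with $k\ge k_0$ and $k/N\to0$, along which the expected gap tends to one. Since the gap is at least one, it then tends to one in probability. Passing to a subsequence, we may assume that $k$ is constant or tends to infinity.

If $k$ is constant, condition on $K$. Propositions 5, 6 and 9(a) bound the gap away from one with positive probability.

If $k\to\infty$, use the design of Proposition 9(b). Its length is at most twice its price, and hence $O(\sqrt k)$. Since $\mathrm{smt}(K)=O(\sqrt k)$, Propositions 5 and 6 bound the gap away from one with probability tending to one. Both cases give a contradiction. □

**Remark 2.** The constant $c$ obtained in this way is small, and we have not estimated it. The figures 1.12 and 1.15 are proved only for the prescribed terminals of Proposition 7. □

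## 6 Conclusions

On large random networks with $\alpha\ge2$, the continuous relaxation of MEMP-IP loses a constant factor in expectation, from three destinations up to a small fraction of the nodes. For $\alpha=2$ the loss appears already with two destinations. No better heuristic and no better solution of the Lagrangean dual can remove it. Equivalently, network coding retains an energy advantage over optimal routing in these networks, even under full power control.

Our results do not cover broadcast, or multicast groups containing most of the nodes. Also open are the case of two destinations with $\alpha>2$, and the exact value of $\rho(2)$.

## Appendix A

We prove Proposition 1. Rescale $Q$ to a square $Q_n$ of area $n$. Distances are multiplied by $\sqrt n$ and powers by $n^{\alpha/2}$, so the factors $\gamma_n$ and $n^{-1/2}$ disappear from the claims.

*Poisson routes.* For a Poisson process $\Pi$ in the plane, define $T_\Pi$ and $S_\Pi$ with $\Pi$ in place of the relays. Both are subadditive under concatenation, and $T_\Pi\le S_\Pi\le2T_\Pi$.

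Let the intensity be one and $\ell=|a-b|\to\infty$. Kingman's theorem [10], ergodicity and isotropy give $T_\Pi(a,b)/\ell\to\mu$ and $S_\Pi(a,b)/\ell\to\nu$ in mean, for constants $\mu\le\nu\le2\mu$. At intensity $\lambda$, both constants are multiplied by $\lambda^{(1-\alpha)/2}$.

We use two results of Howard and Newman, valid for every $\alpha>1$. First, $\mu>0$ [7]. Second, by [8, Theorem 2.1], there are constants $c,C>0$ with
$$P\big(|T_\Pi(a,b)-ET_\Pi(a,b)|>r\sqrt\ell\big)\le C\exp(-cr^c)\qquad\text{for }1\le r\le c\ell^c.$$
Hence $P(T_\Pi(a,b)<(\mu-\varepsilon)\ell)$ decays faster than every power of $\ell$. By a union bound, the identically distributed variables
$$\Delta_a=\sup_{b\in\mathbb Z^2}\big((\mu-\varepsilon)|a-b|-T_\Pi(a,b)\big)\ge0,\qquad a\in\mathbb Z^2,$$
have finite moments of all orders.

Let $i\in\Pi$, and let $a$ be its nearest lattice point. The point of $\Pi$ nearest $a$ is within $\sqrt2$ of $i$. Thus, with $\Delta(i)=\Delta_a+C$ for a suitable constant $C$,

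$$T_\Pi(i,j)\ge(\mu-\varepsilon)|i-j|-\Delta(i)\qquad\forall i,j\in\Pi.\tag{15}$$

The Cauchy–Schwarz inequality, applied in each lattice cell, gives $E\sum_{i\in\Pi\cap Q_n}\Delta(i)^3=O(n)$.

*Part (b).* For small $\delta>0$, couple the relays with Poisson processes $\Pi^\pm$ of intensities $1\pm\delta$. With probability tending to one, the relay set contains $\Pi^-\cap Q_n$ and is contained in $\Pi^+$. Denote the constants of these processes by $\mu^\pm,\nu^\pm$. Inequality (15) for $\Pi^+$ proves (b). On the exceptional event, take $\Delta(i)=\mu\sqrt{2n}$.

*Part (a).* We treat $S$; the argument for $T$ is the same. The distance from a point of $Q_n$ to its nearest relay exceeds $r$ with probability at most $e^{-cr^2}$. Routing through the relays nearest to equally spaced points of the segment $ab$ gives

$$E\,S(a,b)^2\le C(1+|a-b|)^2.\tag{16}$$

This handles bounded distances and provides uniform integrability. It remains to prove that $S(a,b)/\ell\to\nu$ in probability, along every sequence of triples $(n,a,b)$ with $\ell=|a-b|\to\infty$.

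The lower bound follows from $S(a,b)\ge S_{\Pi^+}(a,b)-O_P(1)$ on letting $\delta\downarrow0$.

For the upper bound, project $a$ and $b$ onto the square of points at distance at least $\delta\ell$ from the boundary of $Q_n$. By (16), reaching the projections has expected power $O(\delta\ell+1)$. Cut the segment between the projections into $M=\lceil5/\delta\rceil$ equal pieces.

With probability tending to one, each piece has a route in $\Pi^-$ of two-way power at most $(1+\delta)\nu^-\ell/M\le3\mu^-\ell/M$. By (15) for $\Pi^-$, this route stays within $4\ell/M<\delta\ell$ of the start of the piece, again with probability tending to one. It then consists of relays. Concatenate the routes, connect the ends at power $O_P(1)$, and let $\delta\downarrow0$.

## Appendix B

We prove Proposition 4, using a Poisson process $\Pi$ of intensity one.

Place points at spacing $M$ on a line, and route through their nearest points of $\Pi$. Let $R_0,R_1,R_2$ be the distances from three consecutive points to $\Pi$. Then
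$$\nu\le E\big(M+2(R_0+R_1+R_2)\big)^\alpha/M.$$
Letting $\alpha\downarrow1$ and then $M\to\infty$ gives $\limsup_{\alpha\downarrow1}\nu\le1$.

Next fix $0<\varepsilon<1$, and put
$$I(\alpha)=\int_{\mathbb R^2}\exp\big(-\beta(|v|^\alpha-(1-\varepsilon)|v|)\big)\,dv,$$
where $\beta$ is so large that $I(1)=2\pi/(\beta\varepsilon)^2<1$. Since $|v|^\alpha\ge|v|-1$, dominated convergence gives $I(\alpha)<1$ for $\alpha$ near one.

Sum $\exp(-\beta\sum_i(\ell_i^\alpha-(1-\varepsilon)\ell_i))$ over all routes of distinct points of $\Pi$ that start in a given disc. The expectation is the area of the disc times $\sum_{m\ge0}I(\alpha)^m$, which is finite. Almost surely, $\sum_i\ell_i^\alpha-(1-\varepsilon)\sum_i\ell_i$ is therefore bounded below over these routes. Hence $\mu\ge1-\varepsilon$. Together with $\mu\le\nu$, this proves the proposition.

## Appendix C

We prove the inequality of Proposition 8 by the moat construction of [6,9].

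For $r\ge0$, join two terminals if their distance is at most $2r$. A *cluster* is a set $C\ne K$ that is a component of this graph for some $r$. It is a component for $r$ in an interval $[b_C,e_C)$, and its distance to $K\setminus C$ is $2e_C$.

Let $\mathrm{mst}$ be the length of a minimum spanning tree of $K$, and $\ell_{\max}$ the length of its longest edge. The number of components is one more than the number of tree edges longer than $2r$. Integrating over $0\le r<\ell_{\max}/2$ gives

$$\sum_C(e_C-b_C)=\frac{\mathrm{mst}+\ell_{\max}}2\ge\frac{k+1}{2k}\,\mathrm{smt}(K).\tag{17}$$

The *moat* of $C$ is $\{x:b_C<\operatorname{dist}(x,C)<e_C\}$. For $x$ in this moat, $r=\operatorname{dist}(x,C)$ equals $\operatorname{dist}(x,K)$. Moreover, $C$ is the component at radius $r$ that contains the terminals nearest $x$. The moats are therefore disjoint and contain no terminals.

Take an optimal solution of the relaxation. Integrating (3) over the power threshold gives

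$$\sum_jp_{ij}z_{ij}\ge\sum_jp_{ij}x^d_{ij}\qquad\forall i\in V,\ \forall d\in D.\tag{18}$$

For each cluster $C$, choose a destination $d$ such that $C$ contains exactly one of $s$ and $d$. Decompose $x^d$ into paths and cycles. By (18), the paths having a hop of length at least $\varepsilon$ carry at most $P^{LP}/\varepsilon^\alpha$ units of flow. This is $o_P(1)$ by Proposition 6.

For small $\varepsilon$, every other path contains a run of consecutive relays in the moat of $C$ whose ends are at least $e_C-b_C-2\varepsilon$ apart. We have $\max_i\Delta(i)=o_P(\sqrt n)$. By Proposition 1(b) and (18), the nodes in the moat thus contribute at least
$$\gamma_n\big((\mu-\varepsilon)(e_C-b_C-2\varepsilon)-o_P(1)\big)$$
to $P^{LP}$. Summing over the clusters, letting $\varepsilon\downarrow0$ and using (17), we obtain
$$P^{LP}\ge\mu\gamma_n\Big(\frac{k+1}{2k}\,\mathrm{smt}(K)-o_P(1)\Big).$$
Proposition 6 completes the proof.
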